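# Cyclical Quasi-monotonicity of Quadratic and Cubic Operators

Claude

*Autonomous unpublished manuscript*

On a convex open semialgebraic set in $\mathbb R^n$, $n\ge2$, cyclical quasi-monotonicity of polynomial operators of degree at most two is shown to be a semialgebraic condition on the coefficients. In degree three, on any convex open set other than $\mathbb R^n$, it cannot be expressed by a first-order formula in polynomials, exponentials and restricted analytic functions, even for monotone operators.

*Keywords:* quasi-monotone and cyclically quasi-monotone operators, polynomial operator, integrability, center problem, definability

*2020 Mathematics Subject Classification:* 47H05, 26B25, 03C64, 34C05, 57R30

## 1. Introduction

Throughout, $X$ is a non-empty convex open set in $\mathbb R^n$, $n\ge 2$. Given an operator $f:X\to\mathbb R^n$, a cycle $x_0,\dots,x_k,x_{k+1}=x_0$ in $X$ is called *ascending* if

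$$\langle x_{i+1}-x_i,f(x_i)\rangle>0,\qquad i=0,\dots,k. \tag{1.1}$$

The operator is *cyclically quasi-monotone* if it has no ascending cycle, and *quasi-monotone* if it has none with $k=1$. It is *pseudo-monotone* if $\langle y-x,f(x)\rangle>0$ implies $\langle y-x,f(y)\rangle>0$. Monotone operators are pseudo-monotone, and pseudo-monotone operators are quasi-monotone.

Levin [12] proved that for a $C^1$ gradient, quasi-monotonicity already implies cyclical quasi-monotonicity. For subdifferentials, see Daniilidis and Hadjisavvas [5]. Thus, for gradients, infinitely many conditions reduce to one. We ask how far beyond gradients *any* finite criterion can go.

The question is related to the integrability problem of demand theory. Put $\omega_f=\sum f_i\,dx_i$. For a smooth operator, the absence of ascending cycles forces the Frobenius condition

$$\omega_f\wedge d\omega_f=0. \tag{1.2}$$

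This idea goes back to Ville; see Hurwicz and Richter [10]. Converse results for non-vanishing pseudo-monotone maps were obtained by Crouzeix and Rapcsák [4]. Recently De Pascale and Pegon [6, 7] proved that cyclically quasi-monotone operators are exactly those contained in the normal cone operator of a quasi-convex function. That characterization involves an unknown function, so it does not say whether a finite test on $f$ exists.

For polynomial operators of bounded degree on a semialgebraic domain, the question has a precise form. By the Tarski–Seidenberg theorem, monotonicity and quasi-monotonicity are semialgebraic conditions on the coefficients. So is cyclical monotonicity, which says that $Df$ is symmetric and positive semidefinite. By Levin's theorem, so is cyclical quasi-monotonicity of gradients.

Our aim is to show that for general operators on such a domain $X\neq\mathbb R^n$, a criterion of this kind exists exactly up to degree two. From degree three on, it does not help to allow exponentials and restricted analytic functions.

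The closest negative result known to us is Il'yashenko's theorem [11] that the degenerate center–focus problem is not algebraically solvable. We adapt his idea to treat $X=\mathbb R^n$ in degree seven. The cubic obstruction is of a different nature: it cannot be seen in a small neighbourhood of any point.

## 2. Characterization theorems

Let $\mathcal C_d(X)$ be the set of polynomial operators $\mathbb R^n\to\mathbb R^n$ of degree at most $d$ that are cyclically quasi-monotone on $X$. We regard it as a subset of the space of coefficients.

A set is *definable in* $\mathbb R_{\rm an,exp}$ if it is described by a first-order formula built from real constants, $+$, $\cdot$, $<$, the function $\exp$, and restrictions to compact cubes of functions analytic near those cubes. Quantifiers over real variables are allowed. Semialgebraic sets and bounded subanalytic sets are definable.

**Theorem 2.1.**

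(i) *If $d\le2$ and $X$ is semialgebraic, then $\mathcal C_d(X)$ is semialgebraic.*

(ii) *If $d\ge3$ and $X\ne\mathbb R^n$, then $\mathcal C_d(X)$ is not definable in $\mathbb R_{\rm an,exp}$.*

(iii) *If $d\ge7$, then $\mathcal C_d(\mathbb R^n)$ is not semialgebraic.*

*Assertions* (ii) *and* (iii) *remain true if only operators monotone on all of $\mathbb R^n$ are admitted.*

**Remark 2.2.** Assertion (ii) covers balls, half-spaces and the open positive orthant. We do not decide whether $\mathcal C_d(\mathbb R^n)$ is semialgebraic for $3\le d\le6$. The theorem concerns formulas and makes no claim of algorithmic undecidability.

Assertion (ii) comes from a single operator.

**Theorem 2.3.** *The operator*

$$g(x,y)=\Big((2x-y)(x^2+y^2),\ \ (x+2y-2)(x^2+y^2)+y\Big) \tag{2.1}$$

*is strictly monotone on $\mathbb R^2$. There is a compact convex set $K\subset\mathbb R^2$ with non-empty interior such that:*

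(i) *$g$ has an ascending cycle in a convex open set $U$ if and only if $K\subset U$;*

(ii) *$K$ is not definable in $\mathbb R_{\rm an,exp}$.*

The positive results need one more notion. Let $f(z)=0$ and let $\Pi$ be a two-dimensional plane through $z$. We call $z$ a *center in $\Pi$* if $z$ is an isolated zero of the restriction of $\omega_f$ to $\Pi$, and all integral curves of this restriction near $z$ are closed curves surrounding $z$.

**Theorem 2.4.** *For a polynomial operator $f$ of degree at most two, the following are equivalent:*

(a) *$f$ is cyclically quasi-monotone on $X$;*

(b) *$f$ is quasi-monotone on $X$ and cyclically quasi-monotone near each point of $X$;*

(c) *$f$ is quasi-monotone on $X$ and satisfies* (1.2)*; moreover, at each zero $z\in X$ the matrix $Df(z)$ is symmetric, and $z$ is a center in every plane through $z$ on which $Df(z)$ is positive definite.*

By Theorem 2.3, (b) does not imply (a) in degree three. The proof of Theorem 2.4 uses the following result, in which the degree plays no role.

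**Theorem 2.5.** *Let $f:X\to\mathbb R^n$ be real analytic and pseudo-monotone. Its zero set $Z$ is then empty or of the form $X\cap L$, where $L$ is an affine subspace. In the case $\dim L=n-2$, assume also that some point of $Z$ is a center in some plane. Then $f$ is cyclically quasi-monotone if and only if* (1.2) *holds.*

**Remark 2.6.** A smooth quasi-monotone operator without zeros is pseudo-monotone (Lemma 3.2). So for analytic operators without zeros, the gradient assumption in Levin's implication can be weakened to (1.2).

Here analyticity cannot be replaced by $C^\infty$ smoothness. On $\{x_3<0\}\subset\mathbb R^3$, take
$$\omega_f=d\zeta+\varepsilon\chi(\zeta)\,d\theta,\qquad \zeta=x_3+x_1^2+x_2^2.$$
In this formula $\theta$ is the polar angle of $(x_1,x_2)$, and $\chi\ge0$ is smooth and supported in $[1,2]$, with $\chi(3/2)>0$. The form has no zeros and satisfies (1.2). Since $x_1^2+x_2^2>1$ wherever $\zeta\ge1$, every $h\neq0$ orthogonal to $f(x)$ satisfies
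$$\langle h,Df(x)h\rangle\ge(2-C\varepsilon)(h_1^2+h_2^2)>0$$
for small $\varepsilon>0$. Thus $t\mapsto\langle h,f(x+th)\rangle$ has a positive derivative at each of its zeros, and $f$ is pseudo-monotone. Yet fine polygons inscribed in the circle $x_1^2+x_2^2=4$, $\zeta=3/2$ are ascending cycles.

## 3. Proofs

For an affine map $T$ with linear part $T_0$, put $T^*f=T_0^{\top}(f\circ T)$. Then

$$\langle q-p,T^*f(p)\rangle=\langle Tq-Tp,f(Tp)\rangle .$$

Hence all our monotonicity properties survive affine changes of coordinates and restriction to planes. In the plane, $p=(x,y)$ has polar coordinates $(r,\theta)$, and $Jp=(-y,x)$. A closed piecewise $C^1$ curve $\gamma$ is a *closed transversal* if $\langle\gamma',f(\gamma)\rangle>0$ everywhere, for both one-sided derivatives at the corners.

We begin with two lemmas of a familiar kind (compare [10] and [3], respectively).

**Lemma 3.1.** *Let $f$ be of class $C^1$ on $X$.*

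(i) *Suppose that a closed piecewise smooth curve $\gamma$ in $X$ avoids the zeros of $f$, and that $\langle\gamma',f(\gamma)\rangle$ is non-negative and not identically zero. Then $f$ has an ascending cycle in $X$.*

(ii) *If $f$ is pseudo-monotone, the polygon through an ascending cycle is a closed transversal.*

**Proof.** (i) Let $a=\langle\gamma',f(\gamma)\rangle$, and choose an interval $I$ on which $a$ has a positive lower bound. Put $\gamma_\varepsilon=\gamma+\varepsilon\psi f(\gamma)/|f(\gamma)|^2$, with $\psi$ periodic, continuous and piecewise $C^1$. Then, uniformly,

$$\langle\gamma_\varepsilon',f(\gamma_\varepsilon)\rangle=a+\varepsilon(\psi'+b\psi)+o(\varepsilon),$$

where $b$ is piecewise continuous and independent of $\psi$. Choose $\psi$ so that $\psi'+b\psi=1$ outside $I$. For small $\varepsilon>0$, the curve $\gamma_\varepsilon$ is a closed transversal. Any sufficiently fine subdivision containing its corners is an ascending cycle.

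(ii) Apply pseudo-monotonicity to $x_i$ and each point of $(x_i,x_{i+1}]$. ∎

**Lemma 3.2.** *Let $f$ be quasi-monotone and of class $C^1$ on $X$.*

(i) *Every zero $z$ with $Df(z)\ne0$ satisfies*

$$\langle z-y,f(y)\rangle\le0\quad\text{for all }y\in X. \tag{3.1}$$

(ii) *The operator is pseudo-monotone if and only if all its zeros satisfy* (3.1)*. In that case its zero set is convex.*

**Proof.** (i) Suppose $\langle z-y,f(y)\rangle>0$. For $y'$ near $y$ and $x$ near $z$, quasi-monotonicity gives $\langle x-y',f(x)\rangle\ge0$, with equality at $x=z$. Hence $Df(z)^\top(z-y')=0$ for an open set of $y'$, and $Df(z)=0$.

(ii) Necessity is immediate. Conversely, let all zeros satisfy (3.1), and suppose
$$\langle y-x,f(x)\rangle>0\ge\langle y-x,f(y)\rangle .$$
Then $f(y)\neq0$. For small $\varepsilon>0$ the points $x+\varepsilon f(y)$ and $y$ form an ascending cycle, a contradiction.

Finally, taking $y=z+\varepsilon h$ and letting $\varepsilon\downarrow0$ shows that every solution $z\in X$ of (3.1) is a zero. These solutions form a convex set. ∎

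**Proof of Theorem 2.1.** We deduce the theorem from Theorems 2.3 and 2.4, which are proved below.

(i) Consider the forms $(x+P)\,dx+(y+Q)\,dy$ with $P,Q$ homogeneous quadratic. Such a form has a center at the origin if and only if its first three Lyapunov quantities vanish, and these are polynomials in the six coefficients of $P,Q$ (see [1]).

The center condition in Theorem 2.4(c) says that these equations hold in the coordinates $z+xe_1+ye_2$, for all $e_1,e_2$ with $\langle e_i,Df(z)e_j\rangle=\delta_{ij}$. So (c) is a first-order formula in polynomial equations and inequalities, and the Tarski–Seidenberg theorem applies.

(ii) Take a point of $X$ and a boundary point nearest to it. In suitable coordinates, $B\subset X\subset\{x_1>0\}$, where $B$ is an open ball tangent to $\{x_1=0\}$ at the origin. For a unit vector $e\in\mathbb R^2$, $c\in\mathbb R$ and $\lambda>0$, put

$$T_{e,c,\lambda}(x)=(c+\lambda x_1)e+\lambda x_2Je .$$

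The image $T_{e,c,\lambda}(X)$ is a convex open subset of the half-plane $P_{e,c}=\{p:\langle p,e\rangle>c\}$. It contains any given compact subset of $P_{e,c}$ once $\lambda$ is large.

The operator $T_{e,c,\lambda}^*g$ is monotone and cubic, and its coefficients are polynomials in $(e,c,\lambda)$. It has an ascending cycle in $X$ exactly when $g$ has one in $T_{e,c,\lambda}(X)$. By Theorem 2.3(i),

$$K\subset P_{e,c}\iff \exists\lambda>0:\ T_{e,c,\lambda}^*g\notin\mathcal C_d(X).$$

Now $K$ is the intersection of the open half-planes containing it. If $\mathcal C_d(X)$, or its monotone part, were definable, then $K$ would be definable. This contradicts Theorem 2.3(ii).

(iii) Pulling back by a projection, we may assume $n=2$. Let

$$g_{a,b}(p)=2(r^6+r^2)p+\big[2b(r^4-1)(x^2-y^2)+ar^4-2bxyr^2\big]Jp .$$

The Jacobian of the first term is symmetric and at least $2(r^6+r^2)I$. That of the second has norm at most $C(|a|+|b|)(r^6+r^2)$. So $g_{a,b}$ is monotone for $(a,b)$ near $0$. Off the origin, its form equals $r^6e^{-b\sin2\theta}du$, where

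$$u=(r^2-r^{-2})e^{b\sin2\theta}+\int_0^\theta(a-b\sin2t)e^{b\sin2t}\,dt .$$

If the integral over $[0,2\pi]$ vanishes, then $u$ is single-valued. There is then no closed transversal, and hence no ascending cycle. Otherwise the curve $u=0$, $0\le\theta\le2\pi$, has distinct endpoints on one ray. Closing it by a radial segment and orienting it suitably, we get an ascending cycle from Lemma 3.1(i).

Thus, near $0$, cyclical quasi-monotonicity is equivalent to
$$a=bI_0'(b)/I_0(b),$$
where $I_0(b)=\frac1{2\pi}\int_0^{2\pi}e^{b\sin 2t}dt$ is the modified Bessel function. The right side is meromorphic on $\mathbb C$ with infinitely many poles. It is therefore not algebraic on any interval. ∎

**Proof of Theorem 2.3.** Put $G=r^2-y$ and, where $G\neq0$, $\Lambda=\log|G|-y/G$. Direct calculation gives

$$\omega_g=r^2\,dG-G\,dy+r^4d\theta=G^2d\Lambda+r^4d\theta,\qquad \langle p,g(p)\rangle=r^4+G^2. \tag{3.2}$$

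In particular, the origin is the only zero of $g$.

*Step 1: monotonicity.* Write $g=g_0+r^2Jp$, where $g_0=(2xr^2,\ 2(y-1)r^2+y)$. The symmetric part of $Dg_0-r^2I$ is

$$\begin{pmatrix}5x^2+y^2&4xy-2x\\4xy-2x&x^2+5y^2-4y+1\end{pmatrix}.$$

Its determinant is $r^2(5r^2-4y+1)$, so it is positive definite for $p\ne0$. Also
$$\langle h,D(r^2Jp)h\rangle=2\langle p,h\rangle\langle Jp,h\rangle\ge-r^2|h|^2 .$$
Hence $\langle h,Dg(p)h\rangle>0$ for $p,h\ne0$, and $g$ is strictly monotone.

*Step 2: the set $K$.* In the upper half-plane write $r=s\sin\theta$. Then $y=s\sin^2\theta$, $r^2=sy$ and $G=(s-1)y$, so

$$y^{-2}\omega_g=(1-s)^2\Big(\frac{ds}s+2\cot\theta\,d\theta\Big)+s\,ds+s^2d\theta .$$

The integral curves are therefore given by

$$\frac{ds}{d\theta}=-\,s\,\frac{2(1-s)^2\cot\theta+s^2}{(1-s)^2+s^2},\qquad0<\theta<\pi. \tag{3.3}$$

The function $s\equiv0$ is a solution, and the right side equals $-1$ at $s=1$. So for $0<\tau<\pi$, the solution $\varphi_\tau$ with $\varphi_\tau(\tau)=1$ exists on $[\tau,\pi)$ and takes values in $(0,1)$ for $\theta>\tau$. Extend it by $1$ on $(0,\tau)$. As $\tau\downarrow0$, the functions $\varphi_\tau$ decrease to a solution $\varphi$ of (3.3) on $(0,\pi)$.

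On the line $s=1-2\theta$, the right side of (3.3) tends to $-1$ as $\theta\downarrow0$. It therefore exceeds $-2$ on some interval $(0,\theta_*]$, and there $\varphi_\tau\ge1-2\theta$ for all $\tau$. Hence $\varphi\not\equiv0$, and by uniqueness $0<\varphi<1$. Define

$$K=\{0\}\cup\{p:\ 0<\theta<\pi,\ 0<r\le\varphi(\theta)\sin\theta\}.$$

This is a compact set with non-empty interior. Its boundary $\Gamma$ consists of the origin and one trajectory of the field $Jg$, both ends of which tend to the origin.

By (3.2), $g(p)$ is an outer normal to $K$ at each $p\in\Gamma\setminus\{0\}$. If $K$ were not convex, there would be distinct $p,q\in\Gamma$ with the open segment $(p,q)$ outside $K$. Then $\langle q-p,g(p)\rangle\ge0$ and $\langle p-q,g(q)\rangle\ge0$, also when one of the points is the origin. This contradicts strict monotonicity, so $K$ is convex.

*Step 3: an ascending cycle in $U$ forces $K\subset U$.* By Lemma 3.1(ii), the cycle gives a polygonal closed transversal. This polygon never doubles back, so it contains a simple closed polygon $\gamma$, which is again a closed transversal. Let $D$ be the bounded domain enclosed by $\gamma$. Then $\overline D\subset U$, since $U$ is convex.

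We have $\det(\gamma',Jg)=\langle\gamma',g\rangle>0$. So trajectories of $Jg$ cross $\gamma$ from the same side at all its points, including the vertices. Hence $\overline D$ is invariant in one direction of time, and it contains a zero of $g$ by the Poincaré–Bendixson theory. Thus $0\in D$.

The trajectory $\Gamma\setminus\{0\}$ begins and ends in $D$, and it cannot cross $\gamma$ in both directions. Hence $\Gamma\subset\overline D$, and $K=\operatorname{conv}\Gamma\subset U$.

*Step 4: $K\subset U$ gives an ascending cycle in $U$.* Consider the part of any ray from the origin on which $G>0$, that is, $r>\max\{\sin\theta,0\}$. There $\partial_r\Lambda>0$ by (3.2), and $\Lambda$ runs from $-\infty$ to $+\infty$. So in $\{G>0\}$ the level set $\Lambda=-N$ is a smooth closed curve $r=\rho_N(\theta)$. By Dini's theorem, $\rho_N\to\max\{\sin\theta,0\}$ uniformly as $N\to\infty$. Along this curve $\omega_g=r^4d\theta$.

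Dini's theorem also shows that $\varphi_\tau\sin\theta\to\varphi\sin\theta$ uniformly. Fix $\tau$ so small that the curve $r=\varphi_\tau(\theta)\sin\theta$ lies in $U$. Since $0\in U$, we can fix $\beta\in(\tau,\pi)$ so that the arc $r=\sin\theta$, $\beta\le\theta\le\pi$, lies in $U$. For large $N$, form a closed curve from three pieces.

1. Follow $r=\rho_N(\theta)$ for $\beta-2\pi\le\theta\le\tau$. This arc lies in $U$, and $\omega_g$ is positive on it.
2. Continue along the solution of (3.3) from $\theta=\tau$ to $\theta=\beta$. Its initial value $\rho_N(\tau)/\sin\tau$ tends to $1$, so the solution is uniformly close to $\varphi_\tau$. The arc thus lies in $U$ and ends at a point with $r<\sin\beta$. On it $\omega_g$ vanishes.
3. Move radially outwards to the starting point, where $r=\rho_N(\beta)>\sin\beta$. This segment lies in $U$ by convexity, and $\omega_g$ is positive on it by (3.2).

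The curve avoids the origin, so Lemma 3.1(i) applies. This proves (i).

*Step 5: $K$ is not definable.* We use the following result of van den Dries, Macintyre and Marker [8, §5]: *if a function $F$ is definable in $\mathbb R_{\rm an,exp}$ and has an asymptotic expansion $F(v)\sim\sum_{j\ge0}a_jv^{-j}$ as $v\to+\infty$, then $\sum a_jz^j$ has a positive radius of convergence.*

Put

$$v(t)=\frac{\varphi(\pi-t)}{1-\varphi(\pi-t)},\qquad \kappa(v)=v+\log v-2\log(1+v).$$

Then $\kappa'(v)=(1+v^2)/(v+v^2)>0$, and (3.3) becomes

$$\kappa'(v)\,\frac{dv}{dt}=v^2-2\cot t. \tag{3.4}$$

So $E(t)=\kappa(v(t))+2\log\sin t$ satisfies $E'=v^2$. In particular, $E$ is bounded above as $t\downarrow0$, which gives $v=O(\log(1/t))$. Hence $v^2$ is integrable at $0$, and $E$ has a finite limit $E_0$, with

$$E(t)-E_0=\int_0^tv(t')^2\,dt'=O(t\log^2t). \tag{3.5}$$

It follows that $v\sim2\log(1/t)$, and then (3.4) gives $dv/dt<0$ for small $t$. We may therefore regard $t$ as a function of $v$ for large $v$. With $c=e^{E_0/2}$, (3.5) yields

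$$t(v)=c\,(v^{1/2}+v^{-1/2})\,e^{-v/2}\big(1+O(e^{-v/3})\big). \tag{3.6}$$

Integration by parts in (3.5) gives

$$E(t(v))-E_0-v^2t(v)=2\int_v^\infty w\,t(w)\,dw. \tag{3.7}$$

Suppose that $K$ is definable. Then so are $\varphi$, $t(v)$, $E$ and

$$F(v)=\frac{E(t(v))-E_0-v^2t(v)}{2c\,v^{3/2}e^{-v/2}} .$$

By (3.6) and (3.7), with $w=v+\xi$,

$$F(v)=\int_0^\infty\Big[\Big(1+\frac\xi v\Big)^{3/2}+\frac1v\Big(1+\frac\xi v\Big)^{1/2}\Big]e^{-\xi/2}\,d\xi+O(e^{-v/3}).$$

Taylor's formula under the integral sign gives $F(v)\sim\sum a_jv^{-j}$, where $a_0=2$ and, for $j\ge1$,

$$a_j=2^{j+1}j!\binom{3/2}{j}+2^{j}(j-1)!\binom{1/2}{j-1}=2^{j+2}(j-1)!\binom{1/2}{j-1}.$$

These numbers are non-zero, and $|a_{j+1}/a_j|=|2j-3|\to\infty$. The radius of convergence is zero, a contradiction. ∎

**Proof of Theorem 2.4.** We use Theorem 2.5, whose proof follows this one. The implication (a)⇒(b) is trivial.

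(b)⇒(c). Suppose (1.2) fails at $x\in X$. Then $f(x)\ne0$, and the hyperplane field $\ker\omega_f$ is bracket generating in a small ball about $x$. By the Chow–Rashevskii theorem, for small $\delta>0$ a piecewise smooth curve tangent to this field joins $x+\delta f(x)$ to $x$ inside the ball. Close it by a segment. Lemma 3.1(i) then gives an ascending cycle in the ball, contrary to (b). This argument applies to any smooth $f$.

Let $f(z)=0$, and suppose that $Df(z)$ is not symmetric. By Lemma 3.2(i), $z$ satisfies (3.1), so $\langle h,Df(z)h\rangle\ge0$ for all $h$. On a suitable plane through $z$, in suitable coordinates, the linear part of $\omega_f$ is

$$\sigma_1x\,dx+\sigma_2y\,dy+c(x\,dy-y\,dx),\qquad \sigma_i\in\{0,1\},\quad\sigma_1\le\sigma_2,\quad c>0 .$$

The curve $(R\cos t,\sin t)$ is a closed transversal of this form, with $R=1$ if $\sigma_1=\sigma_2$ and $R>1/c$ otherwise. Its small homothetic copies are closed transversals of $\omega_f$, contrary to (b). So $Df(z)$ is symmetric.

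If $Df(z)$ is positive definite on a plane, then on that plane $\omega_f=x\,dx+y\,dy+O(r^2)$ in suitable coordinates. Integral curves near $z$ make a full turn about $z$. If one of them did not close up, we could close it by a radial segment and apply Lemma 3.1(i). Hence $z$ is a center.

(c)⇒(a). *Case 1: $Df(z)=0$ at some zero $z\in X$.* Take $z=0$. Then $f$ is homogeneous quadratic, and by scaling it is quasi-monotone on $\mathbb R^n$. We claim that its non-zero values are positive multiples of one vector $\xi$. This gives (a), because $\langle\xi,\cdot\rangle$ would increase at every step of an ascending cycle.

Suppose $f(a)$ and $f(b)$ are non-zero and are not positive multiples of each other. Then
$$W=\{x:\langle x,f(a)\rangle>0>\langle x,f(b)\rangle\}$$
is open and non-empty. For $x\in W$ and small $t\ne0$, quasi-monotonicity applied to $ta$ and $x$ gives

$$\langle x-ta,f(x)\rangle\ge0. \tag{3.8}$$

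Thus $\langle x,f(x)\rangle\ge0$. The same argument with $b$ and $-x$ gives the opposite inequality. Now (3.8), used with both signs of $t$, shows that $\langle a,f(x)\rangle=0$ on $W$, and hence everywhere. This also holds with $a$ replaced by any nearby point. So $f\equiv0$, a contradiction.

*Case 2: $Df(z)\ne0$ at every zero in $X$.* By Lemma 3.2, $f$ is pseudo-monotone. By Theorem 2.5, we need only find a center when $Z=X\cap L$ with $\dim L=n-2$. Take $z\in Z$ and a plane $\Pi$ through $z$ complementary to $L$.

The point $z$ is the only zero of the restriction of $\omega_f$ to $X\cap\Pi$. Indeed, let $p\in X\cap\Pi$ and $f(p)\perp\Pi$. The affine function $z'\mapsto\langle z'-p,f(p)\rangle$ is non-positive on $X\cap L$ by (3.1), and it vanishes at $z$. So $f(p)\perp L$ as well. Thus $f(p)=0$ and $p=z$.

The matrix $Df(z)$ is symmetric, non-zero and positive semidefinite, and it annihilates the directions of $L$. Its rank on $\Pi$ is therefore one or two. If the rank is two, (c) provides the center.

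If the rank is one, choose coordinates on $\Pi$, with origin $z$, in which $\omega_f=A\,dx+B\,dy$ and

$$A=a_1x^2+a_2xy+a_3y^2,\qquad B=y+b_1x^2+b_2xy+b_3y^2 .$$

By (3.1), $xA+yB\ge0$ near the origin. Setting $y=0$ gives $a_1=0$. So $xA+yB$ vanishes on $y=0$, and its $y$-derivative must vanish there too. This gives $a_2=-b_1$. Since the zero is isolated, $b_1\ne0$.

For small $y$ with $b_1y>0$, the function $A=y(a_3y-b_1x)$ passes from positive to negative values as $x$ increases through $a_3y/b_1$. This contradicts quasi-monotonicity, so rank one does not occur. ∎

**Proof of Theorem 2.5.** By Lemma 3.2, $Z$ is convex. If it is non-empty, it has interior points in its affine hull $L$, and analyticity gives $Z=X\cap L$. The necessity of (1.2) was shown at the start of the preceding proof.

For sufficiency we use Haefliger's theorem ([9]; see also [2, Ch. VI]): *if a smooth foliation of codimension one has a null-homotopic closed transversal, then some loop in a leaf has a holonomy germ that is the identity on one side but not on the other.* No such germ exists if the foliation is transversely analytic, that is, defined by local submersions with analytic transition maps.

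Assume (1.2), and suppose there is an ascending cycle. By Lemma 3.1(ii) and rounding of corners, there is a smooth closed transversal $\gamma$ in $X\setminus Z$. On $X\setminus Z$, the form $\omega_f$ defines an analytic foliation. If $Z$ is empty or $\dim L\ne n-2$, the components of $X\setminus Z$ are simply connected, and Haefliger's theorem gives a contradiction.

Now let $\dim L=n-2$, and let $z\in Z$ be a center in $\Pi$. Then $\Pi\cap L=\{z\}$. Fix a small closed integral curve $C\subset\Pi$ around $z$. Shrinking $\gamma$ towards $z$ and projecting along $L$, we see that $\gamma$ is freely homotopic in $X\setminus Z$ to a loop in $C$. So on the annulus $\Omega=\{a\in\mathbb R^2:\frac12<|a|<3\}$ there is a smooth map $\Phi:\Omega\to X\setminus Z$ such that:

- its image is relatively compact in $X\setminus Z$;
- it parametrizes $\gamma$ on $|a|=2$;
- it takes values in $C$ for $|a|<1$.

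The return map of $C$ in $\Pi$ is the identity. An analytic coordinate on a cross-section therefore extends to an analytic first integral $h$ near $C$ in $\Pi$, with $h=0$ on $C$. Choose its sign so that $\omega_f$ restricts to a positive multiple of $dh$. By a partition of unity, there is a smooth vector field $V$ on $X\setminus Z$ with $\omega_f(V)>0$ which, at the points of $\Pi$ near $C$, is tangent to $\Pi$ and satisfies $dh(V)=1$.

Let $\Psi(a,t)$ be the image of $\Phi(a)$ under the flow of $V$ at time $t$, for $|t|<\delta$ with $\delta$ small. The form $\Psi^*\omega_f$ is integrable and positive on $\partial_t$, so it defines a foliation of $\Omega\times(-\delta,\delta)$. This foliation is transversely analytic: it is defined by the submersions $H\circ\Psi$, where $H$ runs through the local analytic first integrals of $\omega_f$ with $dH\ne0$.

For $|a|<1$ we have $h\circ\Psi=t$, so each $H\circ\Psi$ is locally an analytic function of $t$ with non-zero derivative. The foliation therefore extends, by the planes $t=\text{const}$ over $|a|<1$, to a transversely analytic foliation of $\{|a|<3\}\times(-\delta,\delta)$. This manifold is simply connected, and the circle $|a|=2$, $t=0$ is a closed transversal in it. This contradicts Haefliger's theorem. ∎
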